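# Understanding Masked Fine-Tuning in Approximate Unlearning: A Sharp Threshold and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to make a trained model forget is to mask some of its weights and then fine-tune on part of the remaining data. In overparameterized linear regression, Ding et al. (2025) proved that this reproduces the losses of retraining when the remaining and forgetting data use disjoint features. We determine what masking can achieve without that assumption. For arbitrary data, we give a necessary and sufficient condition for some mask to reproduce every training prediction of the retrained model. For Gaussian data with arbitrary covariances of large effective rank, we find the optimal trade-off between the remaining and unlearning losses over all masks. The amount of fine-tuning data has a sharp threshold: above it a mask with entries in $[0,1]$ matches retraining exactly, and below it every mask fails. The threshold is largest when the two datasets have the same feature distribution. In that case, with $\pm1$ labels and $n_f\ll n_r$ samples to forget, it is asymptotically $\frac{2\pi}{\sqrt3}\sqrt{n_rn_f}$ of the $n_r$ remaining samples. An explicit sign-based mask attains the threshold with vanishing error, without reading the other remaining samples.

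## 1 Introduction

Machine unlearning asks for a trained model to be edited so that it behaves as if certain samples had never been used (Cao & Yang, 2015). Retraining on the remaining data gives the reference answer, called the golden model, but it is expensive. Cheaper methods prune, dampen or select a subset of the weights, and often fine-tune afterwards (Jia et al., 2023; Liu et al., 2023; Fan et al., 2024; Foster et al., 2024).

Ding et al. (2025) studied this approach in overparameterized linear regression. They showed that fine-tuning alone forgets nothing. Their masking theorem (Theorem 4.1 there) shows that zeroing the features of the forgetting data recovers both losses of the golden model, provided the two datasets share no feature. For shared features they consider two masks: Option A keeps the shared coordinates and Option B discards them.

Neither option reaches the golden model in general (Table 1). When the forgetting data are a random subset of the training set, all features are shared. Option A then does nothing, and Option B erases the model. This leaves the following question open:

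*When can masking and fine-tuning match retraining if the features are shared?*

**Table 1.** Relative root losses $R$ and $U$ (Section 3.2) in the limit of many features. There are $d_r$ remaining-only, $d_{lap}$ shared and $d_f$ forgetting-only features, with independent standard Gaussian nonzero entries.

| Method | Remaining loss $R$ | Unlearning loss $U$ |
|---|---|---|
| Retraining | $0$ | $1$ |
| Fine-tuning alone | $0$ | $0$ |
| Option A | $0$ | $d_f/(d_f+d_{lap})$ |
| Option B | $d_{lap}/(d_r+d_{lap})$ | $1$ |
| Our mask, above the threshold | $0$ | $1$ |

We answer the question for the procedure of Ding et al., optimizing over all masks.

- **Limits of Feature-Based Masks.** For arbitrary data, we characterize when a matching mask exists, and we correct the earlier unlearning-loss formulas for overlapping features. For Gaussian data, a mask chosen from the feature distributions alone has an error at least as large as their overlap, up to a vanishing term (Section 3).
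- **A Sharp Threshold for All Masks.** Our main result, Theorem 4.1, gives the optimal loss trade-off and the amount of fine-tuning data needed for an exact match. It allows any two covariances of large effective rank and any labels. Theorem 4.2 shows that the threshold vanishes exactly for distinct features and obeys a square-root law with best constant $2\pi/\sqrt3$. The law also holds for an arbitrary dataset in a random feature basis (Section 4).
- **A Mask That Attains the Threshold.** We construct a mask from the signs of the pretrained weights, using only the fine-tuning and forgetting data (Section 5).

### 1.1 Related Work

**Masking Methods.** Masks for unlearning have been built from sparsity (Jia et al., 2023), Fisher information (Liu et al., 2023) and gradient saliency (Fan et al., 2024). Foster et al. (2024) dampen weights by factors in $[0,1]$. Liu et al. bound the error of a Fisher mask in linear regression under a diagonal approximation, and Bai et al. (2026) justify saliency thresholding through conflicts between gradients. These analyses concern particular rules. Sign agreement has been used to select weights in model merging (Yadav et al., 2023) and in unlearning (Kim et al., 2024). The idea of building the mask around retention is due to Ding et al. (2025).

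**Unlearning Theory in Linear Models.** Block et al. (2025) show that loss gradients cannot move an interpolating model. They recover the golden linear model by a projection that uses all remaining inputs. Yang et al. (2025) obtain exact unlearning by relabeling. Dolgova & Stich (2026) and Zhao et al. (2026) compute the output gap between retraining and gradient-based or random-label methods. Xie et al. (2026) and Cheng et al. (2026) prove limits that come from partial access to the remaining data.

Our lower bound has a different cause, since it holds even for masks chosen with full knowledge of the data. To our knowledge, neither the optimal trade-off over masks nor a threshold on the fine-tuning set was known. The proofs use the arc-cosine formula (Cho & Saul, 2009), the support-function approach to sums of random convex sets (Artstein & Vitale, 1975), and randomized rounding (Raghavan & Thompson, 1987).

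**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\odot$ for the entrywise product, and $[z]_+=\max(z,0)$. The matrix $P_k$ is the orthogonal projection onto the column space of $X_k$. The letter $C$ denotes a large absolute constant that may change between occurrences, and $c_0$ is a sufficiently small absolute constant.

## 2 Masked Unlearning in Linear Models

The dataset $D$ has inputs $X\in\mathbb R^{d\times n}$, one per column, and labels $y=X^\top w_*$. It is split into the forgetting set $D_f$ and the remaining set $D_r$. The latter is split further into the fine-tuning set $D_t$ and the unused set $D_u$. Each subset $D_k$ has size $n_k$, inputs $X_k$ and labels $y_k$.

**Learning Procedure.** Training returns the minimum-norm interpolator. A *mask* is a vector $m\in[0,1]^d$, and it is *binary* if $m\in\{0,1\}^d$. Fine-tuning returns the interpolator of $D_t$ nearest to the masked model. The original, golden and unlearned models are therefore

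$$w_o=Pw_*,\qquad w_g=P_rw_*,\qquad w_m=(I-P_t)(m\odot w_o)+P_tw_o. \tag{1}$$

The remaining loss (RL) and unlearning loss (UL) are

$$L(w,D_r)=\tfrac1{n_r}\|X_r^\top w-y_r\|^2,\qquad L(w,D_f)=\tfrac1{n_f}\|X_f^\top w-y_f\|^2 .$$

We say that $m$ **matches retraining** if $X^\top w_m=X^\top w_g$. Such a mask has RL zero and the UL of the golden model, and it agrees with that model on every training sample. If $D_t=D_r$, the zero mask simply retrains. The issue is how small $D_t$ can be.

## 3 Feature-Based Masks Fail Under Overlap

### 3.1 Arbitrary Features

We first make no assumption on $X$.

**Theorem 3.1.** *Let $Q=P-P_t$ and $\Delta=w_o-w_g$.*

1. *For every mask and $k\in\{r,f\}$,*
$$L(w_m,D_k)=\tfrac1{n_k}\big\|X_k^\top(I-P_t)\big((\mathbf 1-m)\odot w_o\big)\big\|^2 .$$
2. *Some mask matches retraining if and only if*
$$\langle v,\Delta\rangle\le\sum_{j=1}^d[v_jw_{o,j}]_+\quad\text{for all }v\in\operatorname{range}(Q).$$
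*In that case, one such mask has at most $n-n_t$ non-binary entries.*
3. *A mask that matches retraining for every $D_t\subseteq D_r$, including the empty set, exists if and only if $w_g$ and $\Delta$ have disjoint supports.*
4. *For every mask $m$ there is a binary mask $m'$ with $\|P(w_{m'}-w_m)\|\le\frac12\max_j\sqrt{P_{jj}}\,\|w_o\|$.*

Taking $m=\mathbf 1$ in part 1 recovers the known failure of fine-tuning alone. Distinct features give $w_g$ and $\Delta$ disjoint supports. Part 3 thus contains the distinct-features case of the masking theorem of Ding et al. and supplies a converse. The proof is in Appendix B.2.

Part 1 also corrects the overlapping case of that theorem. Its derivation replaces $m\odot Pw_*$ by $P(m\odot w_*)$, and these vectors differ in general. For example, take

$$x_r=(1,1,0),\qquad x_f=(0,1,1),\qquad w_*=(0,0,1),\qquad D_t=D_r.$$

Then $w_o=(-1,1,2)/3$ and the golden UL is $1$. The formulas stated there give UL $1$ for both options. The true values are $4/9$ for Option A and $25/36$ for Option B.

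### 3.2 Random Overlapping Features

The following model covers every degree of overlap, including correlated features.

**Assumption 3.2.** The inputs are independent, with law $N(0,\Sigma_r)$ on $D_r$ and $N(0,\Sigma_f)$ on $D_f$. The nonzero covariances satisfy

$$n\le c_0d_{\rm eff},\qquad d_{\rm eff}:=\min_{k\in\{r,f\}}\operatorname{tr}\Sigma_k/\|\Sigma_k\| .$$

The inputs are then linearly independent almost surely, so the labels may be arbitrary, and in particular noisy. Define the *feature profiles* and their *overlap* by

$$p_j=\frac{(\Sigma_r)_{jj}}{\operatorname{tr}\Sigma_r},\qquad q_j=\frac{(\Sigma_f)_{jj}}{\operatorname{tr}\Sigma_f},\qquad \omega=\sum_j\min(p_j,q_j)\in[0,1].$$

Distinct features correspond to $\omega=0$. The *energies* of the three subsets are given by

$$(E_t,E_u,E_f)\ \propto\ \Big(\frac{\|y_t\|^2}{\operatorname{tr}\Sigma_r},\frac{\|y_u\|^2}{\operatorname{tr}\Sigma_r},\frac{\|y_f\|^2}{\operatorname{tr}\Sigma_f}\Big),\qquad E_t+E_u+E_f=1 .$$

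We assume $E_u,E_f>0$. For $\pm1$ labels and equal traces, $E_k=n_k/n$. We report the losses on a relative scale,

$$R(w)=\frac{\sqrt{n_rL(w,D_r)}}{\|y_u\|},\qquad U(w)=\frac{\sqrt{n_fL(w,D_f)}}{\|y_f\|},$$

and measure errors by

$$\Lambda=n\log\frac{3d_{\rm eff}}n,\qquad \epsilon=\sqrt{\frac{\Lambda}{d_{\rm eff}}},\qquad \epsilon'=\frac{C\epsilon}{\sqrt{\min(E_u,E_f)}} .$$

"With high probability" means with probability at least $1-Ce^{-\Lambda}$. Under Assumption 3.2, each such statement holds simultaneously for all labels and all choices of $D_t$.

**Theorem 3.3.** *Under Assumption 3.2, fix a mask $m$, which may depend on $\Sigma_r$ and $\Sigma_f$. With high probability:*

- *RL: $R(w_g)=0$ and $|R(w_m)-\langle p,\mathbf 1-m\rangle|\le\epsilon'$.*
- *UL: $|U(w_g)-1|\le\epsilon'$ and $|U(w_m)-\langle q,\mathbf 1-m\rangle|\le\epsilon'$.*

*Consequently $R(w_m)+U(w_g)-U(w_m)\ge\omega-3\epsilon'$.*

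This gives the first four rows of Table 1. If half of the forgetting features are shared, Option A attains only a quarter of the golden UL. Under overlap, a successful mask must therefore depend on the realized data. The proof is in Appendix B.3.

## 4 Enough Fine-Tuning Data Lets a Mask Match Retraining

Each pretrained weight is approximately a sum of three contributions, from $D_t$, $D_u$ and $D_f$. A mask must remove the effect of the third and preserve the effect of the second. It may damage the first, because fine-tuning repairs that damage.

To quantify this freedom, fix $E\ge0$. Let $\xi^t_j,\xi^u_j,\xi^f_j$ be independent centered Gaussians with variances $p_jE$, $p_jE_u$ and $q_jE_f$, and put

$$H_E(\mu)=\sum_{j=1}^d\mathbb E\big[(\xi^t_j+\xi^u_j+\xi^f_j)(\xi^f_j-\mu\xi^u_j)\big]_+ .$$

Each term has the closed form in Property 1 of Appendix B.1. Define the *trade-off curve*, the *threshold* and the *margin* by

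$$\Psi(\rho)=\inf_{\mu\ge0}\frac{H_{E_t}(\mu)+\mu\rho E_u}{E_f},$$

$$E_*=\min\{E\ge0:\ H_E(\mu)\ge E_f\text{ for all }\mu\ge0\},\qquad \gamma=\frac{\omega^2}{18\pi}\big|E_t^{3/2}-E_*^{3/2}\big| .$$

**Theorem 4.1.** *Under Assumption 3.2, the following hold with high probability.*

1. ***Optimal trade-off.*** *Every mask satisfies*
$$U(w_m)\le\Psi\big(R(w_m)+\epsilon'\big)+\epsilon' .$$
*For every $\rho\ge0$, some binary mask has $R(w_m)\le\rho+\epsilon'$ and $U(w_m)\ge\Psi(\rho)-\epsilon'$.*
2. ***Above the threshold.*** *If $E_t\ge E_*$, some binary mask has $\|P(w_m-w_g)\|\le C\epsilon\|w_o\|$. If also $\gamma\ge C\epsilon$, some mask with at most $n-n_t$ non-binary entries matches retraining. In particular,*
$$\text{RL: }L(w_m,D_r)=0,\qquad\text{UL: }L(w_m,D_f)=L(w_g,D_f).$$
3. ***Below the threshold.*** *If $E_t<E_*$, every mask satisfies*
$$R(w_m)+[U(w_g)-U(w_m)]_+\ge\gamma-C\epsilon .$$

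Part 2 extends the guarantee known for distinct features to data in which every feature is shared. Part 3 shows that the condition is necessary even for matching the two scalar losses. The existence of an exact match is decided everywhere outside the window $|E_t^{3/2}-E_*^{3/2}|\le C\epsilon/\omega^2$. The proof is in Appendix B.4.

We next locate the threshold. When $p=q$, it does not depend on the common profile, and we denote it by $E_*^{=}$.

**Theorem 4.2.** *For all profiles $p,q$ and all $E_u,E_f>0$:*

1. *$E_*=0$ if and only if $\omega=0$.*
2. *$E_*\le E_*^{=}$.*
3. *We have*
$$2\sqrt{E_uE_f}\ \le\ E_*^{=}\ \le\ \frac{2\pi}{\sqrt3}\sqrt{E_uE_f},$$
*and $E_*^{=}/\sqrt{E_uE_f}\to2\pi/\sqrt3$ as $E_f/E_u\to0$.*

The proof is in Appendix B.5. The two theorems have two consequences for the design of masking methods.

**1) Random forgetting is the hardest case.** For given energies, no pair of covariances has a larger threshold than two identical ones.

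**2) A vanishing fraction of the remaining data suffices for a small deletion.** Take $\pm1$ labels, equal traces, $n_f=o(n)$ and $\epsilon=o(\omega^2(n_f/n)^{3/4})$. For any fixed $\delta\in(0,1)$, an exact match exists with high probability once

$$n_t\ge(1+\delta)\frac{2\pi}{\sqrt3}\sqrt{n_rn_f}.$$

If $p=q$ and $n_t\le(1-\delta)\frac{2\pi}{\sqrt3}\sqrt{n_rn_f}$, then with high probability no mask matches.

Assumption 3.2 makes the samples nearly orthogonal. The same law governs arbitrarily correlated samples when the feature basis is generic.

**Corollary 4.3.** *Fix any dataset with $n\le c_0d$ linearly independent inputs. Replace $X$ by $OX$, where $O$ is a uniformly random orthogonal matrix. Set*

$$(E_t,E_u,E_f)=\frac{\big(\|P_tw_o\|^2,\ \|w_g-P_tw_o\|^2,\ \|w_o-w_g\|^2\big)}{\|w_o\|^2},$$

*and suppose $E_u,E_f>0$. Define $\Lambda,\epsilon,\gamma$ using $d_{\rm eff}=d$, $\omega=1$ and $E_*=E_*^{=}$. If $\gamma\ge C\epsilon$, then with high probability a matching mask exists if and only if $E_t>E_*^{=}$.*

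These energies do not depend on $O$. The proof is in Appendix B.6.

## 5 Revisiting Retention-Based Masking

The masks in Theorem 4.1 may depend on all the data. We now construct one from $w_o$, $D_t$ and $D_f$. Estimate the contributions of the forgetting and unused samples by

$$z_f=P_fw_o,\qquad z_u=w_o-P_tw_o-z_f .$$

Retain as much of the unused contribution as possible while cancelling the forgetting contribution:

$$M=\max\big\{\langle z_u,\hat m\odot w_o\rangle:\ \hat m\in[0,1]^d,\ \langle z_f,\hat m\odot w_o\rangle=0\big\}. \tag{2}$$

Take any maximizer $\hat m$ and output $m=\min(1,\|z_u\|^2/M)\,\hat m$. The factor is read as $1$ if $M=0$.

Problem (2) is a continuous knapsack problem, which sorting solves in $O(d\log d)$ time. For an optimal multiplier $\nu$, it keeps weight $j$ when $w_{o,j}(z_{u,j}-\nu z_{f,j})$ is positive and drops it when this quantity is negative.

**Theorem 5.1.** *Under Assumption 3.2, let $\eta=\min(\omega,E_t,E_u,E_f)$. With high probability, if $\eta>0$ and $E_t\ge E_*$, the mask above satisfies*

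$$\|P(w_m-w_g)\|\le C\eta^{-C}\sqrt\epsilon\,\|w_o\| .$$

*The same bound holds in expectation after rounding each entry independently to $\{0,1\}$.*

For fixed $\eta$ and $\epsilon\to0$, access to $D_u$ therefore does not lower the threshold. A shared coordinate should be kept or dropped according to the sign of its contribution. The proof is in Appendix B.7.

## 6 Conclusion

Masked fine-tuning can reproduce the training predictions of the golden model without any separation between the features of the two datasets. Overlap is paid for with fine-tuning data. We determined the required amount, proved that it obeys a square-root law in the worst case, and gave an explicit mask that attains it asymptotically.

## A Discussion

Like the losses of Ding et al., our guarantees concern the training samples. They do not say that the weights equal $w_g$, and they are not privacy certificates. Exact matching allows some fractional mask entries, while binary masks are guaranteed only up to $O(\epsilon)$.

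The threshold results require Gaussian inputs or a random feature basis, with $n$ small relative to the effective dimension. For other data we have only the criterion of Theorem 3.1.

The lower bounds concern procedure (1). They do not cover additive weight edits. Nor do they cover methods that freeze weights and train on random labels, such as SalUn and the deep-network version of retention-based masking.

## B Proofs

### B.1 Useful properties

**Property 1** (Cho & Saul, 2009). Let $\xi,\xi'$ be jointly centered Gaussian, with covariance $c$ and product of standard deviations $\sigma$. Then

$$\mathbb E[\xi\xi']_+=\kappa(c,\sigma):=\frac\sigma\pi(\sin\theta-\theta\cos\theta),\qquad\theta=\arccos(-c/\sigma),$$

with $\kappa(0,0)=0$. Direct computation gives

$$\partial_c\kappa=\frac\theta\pi\ge0,\qquad\partial_\sigma\kappa=\frac{\sin\theta}\pi\ge0,\qquad\kappa(c,\sigma)-\kappa(-c,\sigma)=c. \tag{3}$$

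**Property 2** (Schneider, 2014, Chapter 1). Every finite sublinear function $h$ on a Euclidean space is the support function of a compact convex set $Z$, and

$$\operatorname{dist}(z,Z)=\max_{\|v\|\le1}\big(\langle v,z\rangle-h(v)\big).$$

If $h$ is differentiable away from $0$, its gradients form the boundary of $Z$.

**Property 3** (Boucheron et al., 2013, Chapters 3 and 5). An $\ell$-Lipschitz function $N$ of a standard Gaussian vector satisfies $\operatorname{Var}N\le\ell^2$ and $\Pr(|N-\mathbb EN|>t)\le2e^{-t^2/(2\ell^2)}$.

**Normalization.** Under Assumption 3.2, divide each input and its label by the square root of the trace of its covariance. This changes neither the models nor $R$ and $U$. Then scale all labels by a common factor so that the label vector has norm one. Call the resulting data $(A,a)$.

For $v\in\mathbb R^n$, let $v_k$ be $v$ with the entries outside $D_k$ set to zero. Thus $\|a_k\|^2=E_k$. On the subspace $V=\{v:v_t=0\}$ define

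$$h_E(v)=\sum_j\kappa(c_j,\alpha_j\beta_j),$$

where

$$c_j=p_j\langle v,a_u\rangle+q_j\langle v,a_f\rangle,\qquad\alpha_j^2=p_j\|v_u\|^2+q_j\|v_f\|^2,\qquad\beta_j^2=p_j(E+E_u)+q_jE_f .$$

Let $\theta_j$ be the angle of the $j$th term, and put $h=h_{E_t}$. By Property 1, $H_E(\mu)=h_E(a_f-\mu a_u)$. We write $\bar p_j=\max(p_j,q_j)$, so that $\sum_j\bar p_j\le2$. The symbol $O(\epsilon)$ denotes a quantity of norm at most $C\epsilon$.

**Lemma B.1.** *The function $h_E$ has the following properties.*

1. *Projecting $v$ onto $\operatorname{span}(a_u,a_f)$ does not increase $h_E(v)$. Also, $H_E(|\mu|)\le H_E(\mu)$ for every real $\mu$.*
2. *For $0\le E\le E'\le2$,*
$$h_{E'}(v)-h_E(v)\ge\frac{\omega^2}{18\pi}\big(E'^{3/2}-E^{3/2}\big)\|v\| .$$
3. *The following are equivalent: (a) $E\ge E_*$; (b) $h_E(v)\ge\langle v,a_f\rangle$ on $V$; (c) $h_E(v)\ge\langle v,a_u\rangle$ on $V$.*

*Proof.* 1. The projection preserves each $c_j$ and does not increase $\alpha_j$. Replacing $\mu$ by $|\mu|$ preserves each $\alpha_j$ and does not increase $c_j$. Both claims follow from (3).

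2. Every term is nondecreasing in $E$. Consider one with $p_jq_j>0$, and let $v\ne0$. Cauchy–Schwarz gives $c_j^2\le\alpha_j^2(\beta_j^2-p_jE)$, so $\sin\theta_j\ge\sqrt{p_jE}/\beta_j$. Since $\beta_j^2\le3\bar p_j$,

$$\partial_E\,\kappa(c_j,\alpha_j\beta_j)=\frac{\sin\theta_j}{\pi}\,\frac{\alpha_jp_j}{2\beta_j}\ge\frac{\sqrt E\,\|v\|}{6\pi}\,\frac{\min(p_j,q_j)^2}{\bar p_j}.$$

By Cauchy–Schwarz, $\sum_j\min(p_j,q_j)^2/\bar p_j\ge\omega^2/2$. Summing over $j$ and integrating in $E$ proves the claim.

3. The function $H_E(\mu)$ is continuous and nondecreasing in $E$. Hence (a) says that $H_E(\mu)\ge E_f$ for all $\mu\ge0$, which follows from (b).

Conversely, assume (a). By part 1, it suffices to check (b) at $v=\lambda a_f-\mu a_u$. For $\lambda\le0$ it holds because $h_E\ge0$. For $\lambda>0$ we have $h_E(v)\ge\lambda H_E(|\mu|/\lambda)\ge\lambda E_f$.

Finally, (3) gives $h_E(v)-\langle v,a_u\rangle=h_E(-v)-\langle-v,a_f\rangle$, so (b) and (c) are equivalent. ∎

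**Lemma B.2.** *Let $\Phi(v,v')=\sum_j[(Av)_j(Av')_j]_+$, and let $\bar\Phi(v,v')$ be its expectation for fixed arguments. With high probability:*

1. *$\|A^\top A-I\|\le C\epsilon$.*
2. *$|\Phi(v,v')-\bar\Phi(v,v')|\le C\epsilon\|v\|\|v'\|$ for all $v,v'\in\mathbb R^n$.*
3. *Every row of $A$ has norm at most $C\epsilon$.*

*For each fixed $s\in[0,1]^d$, also with high probability, $A^\top\operatorname{diag}(s)A$ is within $C\epsilon$ of its expectation.*

*Proof.* Write column $i$ as $\bar\Sigma_i^{1/2}g_i$, where $g_i$ is standard Gaussian, $\operatorname{tr}\bar\Sigma_i=1$ and $\|\bar\Sigma_i\|\le1/d_{\rm eff}$. For a unit vector $v$, the map $(g_i)_i\mapsto Av$ is $d_{\rm eff}^{-1/2}$-Lipschitz, and $\mathbb E\|Av\|^2=1$.

For unit vectors $v,v'$, let $N$ be any of

$$\big\||Av|+|Av'|\big\|,\qquad\|A(v\pm v')\|,\qquad\|\operatorname{diag}(s)^{1/2}A(v\pm v')\|,$$

with absolute values taken entrywise. Each is $2d_{\rm eff}^{-1/2}$-Lipschitz and has second moment at most $4$. By Property 3, outside an event of probability $2e^{-C_1^2\Lambda/8}$,

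$$|N^2-\mathbb EN^2|\le C_1\epsilon(4+C_1\epsilon)+4/d_{\rm eff}.$$

The unit sphere has an $\epsilon$-net of size at most $(3/\epsilon)^n\le e^{2\Lambda}$. For a large absolute $C_1$, the bound therefore holds with high probability at all pairs of net points.

Polarization now controls the bilinear forms of $A^\top A-I$ and of the centered matrix $A^\top\operatorname{diag}(s)A$ on the net. Since $\epsilon\le1/4$, each spectral norm is at most twice the maximum over the net. This proves part 1 and the last claim.

Part 2 holds on the net because

$$4\Phi(v,v')=\big\||Av|+|Av'|\big\|^2-\|A(v-v')\|^2 .$$

On unit vectors, $\Phi$ is $\|A\|^2$-Lipschitz in each argument and $\bar\Phi$ is $1$-Lipschitz. This extends the bound to the sphere, and homogeneity extends it to all vectors.

For part 3, the squared norm of row $j$ is stochastically dominated by $\bar p_j\chi_n^2$, and $\bar p_j\le1/d_{\rm eff}$. Put $k=\lceil2\Lambda\rceil$ and use $\mathbb E(\chi_n^2)^k\le(n+2k)^k$. By Markov's inequality, the probability that some squared row norm exceeds $e(n+2k)/d_{\rm eff}$ is at most

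$$e^{-k}\sum_j(d_{\rm eff}\bar p_j)^k\le2d_{\rm eff}e^{-k}.$$

Since $\Lambda\ge\max(n,\log d_{\rm eff})$, this probability is at most $2e^{-\Lambda}$, and $e(n+2k)/d_{\rm eff}\le C\epsilon^2$. ∎

Define the linear map

$$r(s)=A^\top(I-P_t)(s\odot w_o)\in V.$$

By (1), the residual of the unlearned model is $a-A^\top w_m=r(\mathbf 1-m)$. Its blocks on $D_u$ and $D_f$ have norms $\sqrt{E_u}\,R(w_m)$ and $\sqrt{E_f}\,U(w_m)$. The achievable residuals form the compact convex set $\hat Z=r([0,1]^d)$. Let $\hat h$ be its support function on $V$, and let $r_g=a-A^\top w_g\in V$.

**Lemma B.3.** *Suppose parts 1–3 of Lemma B.2 hold. Then:*

1. *$w_o=Aa+O(\epsilon)$, $P_kw_o=Aa_k+O(\epsilon)$ for $k\in\{t,r,f\}$, and $r_g=a_f+O(\epsilon)$.*
2. *$\|P_tAv\|\le C\epsilon\|v\|$ and $|\hat h(v)-h(v)|\le C\epsilon\|v\|$ for all $v\in V$.*
3. *$\max_jP_{jj}\le C\epsilon^2$.*

*Proof.* Every principal submatrix of $A^\top A$ has inverse $I+O(\epsilon)$. The formula for the minimum-norm interpolator then gives part 1.

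For $v\in V$, the $D_t$-block of $A^\top Av$ has norm at most $C\epsilon\|v\|$, which bounds $\|P_tAv\|$. Maximizing over each $s_j$ separately and then applying Cauchy–Schwarz gives

$$\hat h(v)=\sum_j\big[((I-P_t)Av)_j\,w_{o,j}\big]_+=\Phi(v,a)+O(\epsilon)\|v\| .$$

Property 1 gives $\bar\Phi(v,a)=h(v)$, and part 2 follows. Lemma B.2(2) is uniform, so $a$ and $V$ may depend on $A$.

Finally, $P_{jj}$ is at most $\|(A^\top A)^{-1}\|$ times the squared norm of row $j$. ∎

For $b\in\mathbb R^3\setminus\{0\}$, let $\mathcal C(b)$ be the convex body with support function

$$v\mapsto\kappa(\langle v,b\rangle,\|v\|\|b\|)=\mathbb E[\langle g,v\rangle\langle g,b\rangle]_+,\qquad g\sim N(0,I_3).$$

From now on, abbreviate $\mathsf s=\sin\theta$ and $\mathsf c=\cos\theta$.

**Lemma B.4.** *The body $\mathcal C(b)$ is obtained by rotating a cycloid about $b$. Its boundary consists of the points*

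$$x(\theta)\,b+y(\theta)\|b\|\,u,\qquad x(\theta)=\frac{\theta-\mathsf s\mathsf c}\pi,\qquad y(\theta)=\frac{\mathsf s^2}\pi,$$

*where $\theta\in[0,\pi]$ and $u\perp b$ is a unit vector. Moreover, there is a decreasing convex function $\zeta:[0,\infty)\to(0,1]$, independent of $b$, such that $k\ne0$ lies in $\mathcal C(b)$ if and only if*

$$S:=\langle k,b\rangle>0\qquad\text{and}\qquad\frac{\|k\|^2}S\le\zeta\Big(\frac{\|k\|^2\|b\|^2}{S^2}-1\Big). \tag{4}$$

*Proof.* Write a unit vector as $v=-\mathsf c\,b/\|b\|+\mathsf s\,u$. By (3), the gradient of the support function at $v$ is $(\theta b+\mathsf s\|b\|v)/\pi$. This is the stated boundary point.

Put $N=\mathsf s-\theta\mathsf c$, which is positive on $(0,\pi]$, and $z=y^2/x^2$. Then

$$z'=-\frac{4\mathsf s^3N}{(\pi x)^3},$$

so $z$ decreases from $\infty$ to $0$. Define $\zeta(z)=x(1+z)$. In (4), the argument of $\zeta$ is the squared tangent of the angle between $k$ and $b$. Equality holds at the nonzero boundary point in that direction. Since $0\in\mathcal C(b)$, this proves the membership criterion.

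Using $\pi x'=2\mathsf s^2$ and $\pi^2(x^2+y^2)=\theta^2-2\theta\mathsf s\mathsf c+\mathsf s^2$, we obtain

$$-\frac{d\zeta}{dz}=\frac{\theta f(\theta)}{2\pi}\cdot\frac{\theta^2-\mathsf s^2}{N},\qquad f(\theta):=\frac1{\mathsf s}-\frac{\mathsf c}\theta=\frac{\pi x}{\theta\mathsf s}>0 .$$

The derivative $f'=\mathsf s/\theta-\mathsf c(\mathsf s^{-2}-\theta^{-2})$ is positive on $(0,\pi)$. This is immediate for $\theta\ge\pi/2$. For $\theta<\pi/2$, the inequality $\tan\theta>\theta$ gives both $\mathsf s/\theta>\mathsf c$ and $\mathsf s^{-2}-\theta^{-2}<1$.

The functions $\theta^2-\mathsf s^2$ and $N$ vanish at $0$, and the ratio of their derivatives is $2f$. By the monotone form of l'Hôpital's rule, their ratio increases. Hence $-d\zeta/dz$ is positive and increases with $\theta$. Since $z$ decreases with $\theta$, the function $\zeta$ is decreasing and convex. ∎

### B.2 Proof of Theorem 3.1

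Put $s=\mathbf 1-m$. By (1), $w_m=w_o-(I-P_t)(s\odot w_o)$. Since $X^\top w_o=y$, part 1 follows.

Matching means $Pw_m=w_g$, or equivalently $Q(s\odot w_o)=\Delta$. The vector $\Delta$ lies in $\operatorname{range}(Q)$. On that space, the set $\{Q(s\odot w_o):s\in[0,1]^d\}$ has support function $\sum_j[v_jw_{o,j}]_+$. Property 2 gives the criterion in part 2. The feasible vectors $s$ form a section of the cube by $\operatorname{rank}Q\le n-n_t$ equations. A vertex of this section has at most that many non-binary entries.

For part 3, suppose the supports are disjoint, and let $m$ be the indicator of the support of $w_g$. Then $m\odot w_o=w_g$, so $w_m=w_g$ for every $D_t$.

Conversely, matching at $D_t=\emptyset$ gives $P(s\odot w_o)=\Delta$. Since $w_g\perp\Delta$,

$$\|\Delta\|^2\le\|s\odot w_o\|^2\le\langle w_o,s\odot w_o\rangle=\langle w_o,\Delta\rangle=\|\Delta\|^2 .$$

Equality in the first step forces $s\odot w_o=\Delta$. Equality in the second forces $s_j\in\{0,1\}$ wherever $w_{o,j}\ne0$. Thus $\Delta$ and $w_g=m\odot w_o$ have disjoint supports.

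For part 4, draw independent $m'_j\sim\operatorname{Bernoulli}(m_j)$. Then

$$\mathbb E\|P(w_{m'}-w_m)\|^2=\sum_jm_j(1-m_j)Q_{jj}w_{o,j}^2\le\tfrac14\max_jP_{jj}\,\|w_o\|^2. \tag{5}$$

Some outcome is at most the mean. ∎

### B.3 Proof of Theorem 3.3

Put $s=\mathbf 1-m$. The expectation of $A^\top\operatorname{diag}(s)A$ is diagonal, with entries $\langle p,s\rangle$ on $D_r$ and $\langle q,s\rangle$ on $D_f$. For unit $v\in V$, Lemma B.3 gives

$$\langle v,r(s)\rangle=v^\top A^\top\operatorname{diag}(s)Aa+O(\epsilon).$$

Lemma B.2 therefore yields

$$r(s)=\langle p,s\rangle a_u+\langle q,s\rangle a_f+O(\epsilon).$$

Taking the norms of the two blocks, here and in $r_g=a_f+O(\epsilon)$, proves the RL and UL estimates. The last claim follows from

$$\langle p,s\rangle+1-\langle q,s\rangle=\sum_j\big(p_js_j+q_j(1-s_j)\big)\ge\omega. \qquad ∎$$

### B.4 Proof of Theorem 4.1

We work on the event of Lemma B.2(1)–(3). We also use $E_*\le\pi/\sqrt3<2$. This follows from Theorem 4.2, whose proof does not depend on the present one.

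**The trade-off.** Take any mask, with residual $r$ and relative losses $R,U$. Choose a unit vector $u$ supported on $D_f$ with $\langle u,r\rangle=\|r_f\|$. For $\mu\ge0$, put $v=\sqrt{E_f}\,u-\mu a_u$.

Compared with $a_f-\mu a_u$, this vector has the same $\alpha_j$ and no larger $c_j$. Hence $h(v)\le H_{E_t}(\mu)$, and Lemma B.3 gives

$$E_fU-\mu E_uR\le\langle v,r\rangle\le H_{E_t}(\mu)+C\epsilon\sqrt{E_f+\mu^2E_u}. \tag{6}$$

Bound the square root by $\sqrt{E_f}+\mu\sqrt{E_u}$, rearrange, and take the infimum over $\mu$. This gives $U\le\Psi(R+\epsilon')+\epsilon'$.

For attainability, let $Z\subset V$ be the convex set with support function $h=\bar\Phi(\cdot,a)$. We claim that $Z$ meets the segment

$$\{\Psi(\rho)a_f+ta_u:\ |t|\le\rho\}.$$

Otherwise, strict separation and Lemma B.1(1) give real $\lambda,\mu$ with

$$0\le h(\lambda a_f-\mu a_u)<\lambda\Psi(\rho)E_f-|\mu|\rho E_u .$$

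Then $\lambda>0$, and we may scale to $\lambda=1$. It follows that $H_{E_t}(|\mu|)+|\mu|\rho E_u<\Psi(\rho)E_f$, contradicting the definition of $\Psi$.

By Lemma B.3(2) and Property 2, $\hat Z$ contains a point within $C\epsilon$ of the segment. By Theorem 3.1(4) and Lemma B.3(3), rounding the corresponding mask moves its residual by $O(\epsilon)$. This proves part 1.

**Above the threshold.** If $E_t\ge E_*$, Lemma B.1(2)–(3) gives $h(v)\ge\langle v,a_f\rangle+\gamma\|v\|$. By Lemma B.3,

$$\hat h(v)\ge\langle v,r_g\rangle+(\gamma-C\epsilon)\|v\|\qquad\text{for all }v\in V.$$

Property 2 yields $\operatorname{dist}(r_g,\hat Z)\le[C\epsilon-\gamma]_+$. When $\gamma\ge C\epsilon$, some mask therefore matches, and Theorem 3.1(2) bounds the number of its non-binary entries.

In all cases, rounding gives a binary mask with $\|A^\top(w_m-w_g)\|\le C\epsilon$. The stated bound follows because the singular values of $A$ and the norm of $w_o$ are $1+O(\epsilon)$.

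**Below the threshold.** Take $E\in(E_t,E_*)$ and $\mu\ge0$ with $H_E(\mu)<E_f$. Put

$$N=\sqrt{E_f+\mu^2E_u},\qquad\gamma_E=\frac{\omega^2}{18\pi}\big(E^{3/2}-E_t^{3/2}\big).$$

Lemma B.1(2) gives $H_{E_t}(\mu)<E_f-\gamma_EN$. Substituting in (6),

$$(\gamma_E-C\epsilon)N\le E_f(1-U)+\mu E_uR\le N\big(\sqrt{E_f}\,[1-U]_++\sqrt{E_u}\,R\big).$$

Let $E\uparrow E_*$. Since $\sqrt{E_f}\,|U(w_g)-1|\le C\epsilon$ and $E_u,E_f\le1$, part 3 follows. ∎

### B.5 Proof of Theorem 4.2

**Step 1: when the threshold vanishes.** Suppose $\omega=0$. The terms of $H_E(\mu)$ with $q_j>0$ then sum to $E_f$, so $E_*=0$. In general,

$$H_0(1)=\sum_j\mathbb E\big[(\xi_j^f)^2-(\xi_j^u)^2\big]_+\le E_f .$$

The inequality is strict if some $p_jq_j>0$. Thus $\omega>0$ implies $E_*>0$.

**Step 2: equal profiles are the worst case.** Put $b=(\sqrt E,\sqrt{E_u},\sqrt{E_f})$. If $p=q$, then $h_E(\lambda a_u+\nu a_f)$ is the support function of $\mathcal C(b)$ at $(0,\lambda\sqrt{E_u},\nu\sqrt{E_f})$. Condition (c) of Lemma B.1(3) thus says that the projection of $\mathcal C(b)$ onto the last two coordinates contains $(\sqrt{E_u},0)$. That is,

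$$E\ge E_*^{=}\quad\Longleftrightarrow\quad\mathcal C(b)\text{ contains a point }k=(k_1,\sqrt{E_u},0). \tag{7}$$

Fix such $E$ and $k$, and let $p,q$ be arbitrary. Put $S=\langle k,b\rangle$ and $z=\|k\|^2\|b\|^2/S^2-1$. For each $j$ with $p_j>0$, define

$$b_j=\big(\sqrt E,\sqrt{E_u},\sqrt{E_fq_j/p_j}\big),\qquad z_j=\frac{\|k\|^2\|b_j\|^2}{S^2}-1,\qquad t_j=\frac{S\,\zeta(z_j)}{\|k\|^2}.$$

Since $k_3=0$, we have $\langle k,b_j\rangle=S$. Hence $z_j\ge0$, and (4) gives $t_jk\in\mathcal C(b_j)$. Also $\sum_{p_j>0}p_jz_j\le z$. Jensen's inequality and Lemma B.4 now give

$$\sum_{p_j>0}p_jt_j\ge\frac{S\,\zeta(z)}{\|k\|^2}\ge1 .$$

For $p_j>0$, the $j$th term of $h_E(\lambda a_u+\nu a_f)$ equals $p_j$ times the support function of $\mathcal C(b_j)$ at $(0,\lambda\sqrt{E_u},\nu\sqrt{E_fq_j/p_j})$. Testing at $t_jk$ shows that this term is at least $p_jt_j\lambda E_u$. The other terms are nonnegative.

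Therefore $h_E(\lambda a_u+\nu a_f)\ge\lambda E_u$ for $\lambda>0$. The same inequality is trivial for $\lambda\le0$. Lemma B.1(1) and (3) give $E\ge E_*$, which proves $E_*\le E_*^{=}$.

**Step 3: the upper bound.** We verify (7) at $E=\tau:=\frac{2\pi}{\sqrt3}\sqrt{E_uE_f}$. The condition is invariant under a common scaling of $E,E_u,E_f$, so assume $\tau+E_u+E_f=1$. Then $\|b\|=1$. Moreover $\tau\le\frac\pi{\sqrt3}(1-\tau)$, so $\tau<2/3$.

Parameterize the line in (7) by its axial coordinate $\chi=\langle k,b\rangle$. The squared distance from $k$ to the axis is

$$\frac{(\chi-E_u)^2}\tau+E_u-\chi^2=\frac{1-\tau}\tau(\chi-\chi_0)^2+\frac{E_uE_f}{1-\tau},\qquad\chi_0:=\frac{E_u}{1-\tau}. \tag{8}$$

The cycloid is symmetric under $\chi\mapsto1-\chi$. Exchanging $E_u$ and $E_f$ if needed, we may assume $\chi_0\le1/2$.

Choose $\theta\in(0,\pi/2)$ with $\mathsf s^2=3\tau/2$, so that $y(\theta)^2=3E_uE_f$. Take $\chi=\max(x(\theta),\chi_0)$. This lies in $[x(\theta),1/2]$, where the body has radius at least $y(\theta)$. By (8), it suffices to prove

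$$[x(\theta)-\chi_0]_+^2\le\frac{\tau(2-3\tau)E_uE_f}{(1-\tau)^2}=\Big(\frac{2\mathsf s^3\mathsf c}{\pi(3-2\mathsf s^2)}\Big)^2 .$$

Put $\ell=\mathsf s^2/(3-2\mathsf s^2)$. Then $\chi_0(1-\chi_0)=3\ell^2/\pi^2$, so $\ell\le\pi/\sqrt{12}$. The required inequality becomes

$$\theta-\frac{3\mathsf s\mathsf c}{3-2\mathsf s^2}\ \le\ \pi\chi_0=\frac{\pi-\sqrt{\pi^2-12\ell^2}}2. \tag{9}$$

View both sides as functions of $\ell$. Both vanish at $\ell=0$. The left side has $\theta$-derivative $4\ell^2$, and

$$\frac{d\ell}{d\theta}=\frac23(1+2\ell)\sqrt{3\ell(1-\ell)}.$$

The $\ell$-derivatives of the left and right sides are therefore

$$\frac{6\ell^2}{(1+2\ell)\sqrt{3\ell(1-\ell)}}\qquad\text{and}\qquad\frac{6\ell}{\sqrt{\pi^2-12\ell^2}} .$$

The first is at most the second exactly when $\ell(\pi^2-12\ell^2)\le3(1-\ell)(1+2\ell)^2$. This simplifies to $(\pi^2-9)\ell\le3$, which holds since $\ell<1$. Thus (9) holds.

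**Step 4: the lower bound.** Let $J(\theta)=(\mathsf s-\theta\mathsf c)/\pi$. The ratio of the derivatives of $J(\theta)$ and $\sin^3(\theta/2)$ is $4\theta/(3\pi\sin(\theta/2))$, which increases on $(0,\pi)$. Both functions equal $0$ at $0$ and $1$ at $\pi$. Hence $J(\theta)\le\sin^3(\theta/2)$.

Take $p=q$ and $E=E_*^{=}$, and scale so that $E_u=1$. Then $H_E(\mu)=\kappa(c,\sigma)$ with

$$c=E_f-\mu,\qquad\sigma^2=(E_f+\mu^2)(E+1+E_f). \tag{10}$$

We have $\sigma J(\theta)\ge E_f$, and (3) gives $\sigma J(\pi-\theta)=H_E(\mu)-c\ge\mu$. Therefore

$$E_f^{2/3}+\mu^{2/3}\le\sigma^{2/3}\big(\sin^2\tfrac\theta2+\cos^2\tfrac\theta2\big)=\sigma^{2/3}.$$

At $\mu=E_f^{1/4}$, cubing gives $(1+\mu^2)^2\le E+1+\mu^4$. Thus $E\ge2\sqrt{E_f}$.

**Step 5: the best constant.** Keep $p=q$ and $E_u=1$. Fix $0<B<2\pi/\sqrt3$, and take $E=B\sqrt{E_f}$ and $\mu=\sqrt{2E_f/E}$. As $E_f\to0$, equation (10) gives $c\sim-\mu$ and

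$$\sigma^2-c^2=E(E_f+\mu^2)+E_f(1+\mu)^2\sim3E_f .$$

For $c<0$ we have $\kappa(c,\sigma)=|c|(\tan\theta-\theta)/\pi\le|c|\tan^3\theta/(3\pi)$. Hence

$$H_E(\mu)\le\frac{(\sigma^2-c^2)^{3/2}}{3\pi c^2}\sim\frac{\sqrt3\,B}{2\pi}E_f .$$

For small $E_f$ this is less than $E_f$, so $E_*^{=}>B\sqrt{E_f}$. Together with Step 3, this proves the limit. ∎

### B.6 Proof of Corollary 4.3

Apply Gram–Schmidt to the columns of $OX$ in the order $D_t,D_u,D_f$, and call the result $\tilde A$. The dataset $(\tilde A,\tilde A^\top w_o)$ has the same $P_t,P_r,P$ and $w_o$ as the rotated dataset. It therefore has the same matching masks. The squared norms of its three label blocks are proportional to the stated energies.

The matrix $\tilde A$ is a uniformly random orthonormal frame. We may thus realize it as $A(A^\top A)^{-1/2}$, where $A$ has independent $N(0,1/d)$ entries. On the event of Lemma B.2, $\|\tilde A-A\|\le C\epsilon$ and the rows of $\tilde A$ have norm at most $C\epsilon$.

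Hence $\tilde A$ satisfies parts 1–3 of that lemma, with the same $\bar\Phi$ and with $p_j=q_j=1/d$. Lemma B.3 and Appendix B.4 use no other property of the inputs. Parts 2 and 3 of Theorem 4.1 now give the claim. ∎

### B.7 Proof of Theorem 5.1

Let $K$ denote a quantity of the form $C\eta^{-C}$ that may change between occurrences. We may assume that $K\epsilon$ is small, since $\|P(w_m-w_g)\|\le C\|w_o\|$ always holds.

**The value of the program.** By Lemma B.3, $z_k=Aa_k+O(\epsilon)$ for $k\in\{u,f\}$. Uniformly over $s\in[0,1]^d$, this gives

$$\langle z_k,s\odot w_o\rangle=\langle a_k,r(s)\rangle+O(\epsilon). \tag{11}$$

Put $G(\nu)=h(a_u-\nu a_f)$. Lemma B.1(2) with $E=0$ gives $G(\nu)\ge(1+|\nu|)/K$. Lemma B.1(3) gives $G\ge E_u$, and Cauchy–Schwarz gives $G(0)\le1$. Thus $G$ attains a minimum $G_*\in[E_u,1]$, and every minimizer has $|\nu|\le K$. By linear programming duality, (11) and Lemma B.3(2),

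$$M=\min_{\nu\in\mathbb R}\big\{G(\nu)+O(\epsilon)(1+|\nu|)\big\}=G_*+O(K\epsilon).$$

Let $b$ be the component of $r(\hat m)$ orthogonal to $a_u$ and $a_f$. Applying (11) to $\hat m$ yields

$$r(\hat m)=\frac{G_*}{E_u}a_u+b+O(K\epsilon). \tag{12}$$

**A minimizer away from zero.** For $\nu\ge0$, (3) gives $G(-\nu)\ge G(\nu)$. For $0<\nu\le\sqrt{E_u}$, we have $\nu^2\beta_j^2\le p_jE_u+\nu^2q_jE_f=\alpha_j^2$. Terms with $p_j=0$ vanish for $\nu\ge0$, so

$$G'(\nu)=\frac{E_f}\pi\sum_{p_j>0}q_j\Big(\frac{\nu\beta_j}{\alpha_j}\sin\theta_j-\theta_j\Big)\le0 .$$

There is therefore a minimizer $\nu_*\in[\sqrt{E_u},K]$. At $v_*=a_u-\nu_*a_f$ we have $\alpha_j^2\ge\bar p_jE_uE_f\ge\bar p_j\eta^2$ and $\beta_j^2\le\bar p_j$.

**The orthogonal component.** Replace $v_*$ by $v=v_*+\eta b$. This leaves each $c_j$ unchanged and increases $\alpha_j^2$ by at most $\bar p_j\eta^2\|b\|^2$. Hence $\alpha_j\beta_j$ increases by at most $\bar p_j\eta\|b\|^2/2$. Since $\partial_\sigma\kappa\le1/\pi$,

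$$h(v)\le G_*+\eta\|b\|^2/\pi .$$

On the other hand, (12) and Lemma B.3(2) give

$$G_*+\eta\|b\|^2-K\epsilon\le\langle v,r(\hat m)\rangle\le h(v)+K\epsilon .$$

Combining the two bounds gives $\|b\|\le K\sqrt\epsilon$.

**The final mask.** Since $E_u\le G_*$, the factor $\min(1,\|z_u\|^2/M)$ equals $E_u/G_*+O(K\epsilon)$. Equation (12) then gives $r(m)=a_u+O(K\sqrt\epsilon)$. By (1) and Lemma B.3(1),

$$A^\top(w_m-w_g)=r(m)-A^\top(w_g-P_tw_o)=r(m)-a_u+O(\epsilon)=O(K\sqrt\epsilon).$$

This proves the bound for $m$. By (5) and Lemma B.3(3), independent rounding adds at most $C\epsilon\|w_o\|$ in expectation. ∎
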